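\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Computational lower bounds for sparse group SLOPE\\ under orthogonal design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhang and Yin proved that a sparse group SLOPE estimator is minimax optimal under double
sparsity, and asked for an effective algorithm to compute it. This paper determines the limits of
such an algorithm, for their weights and every fixed group size $d\ge2$. Computing the estimator to
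high accuracy under an orthogonal design, that is, evaluating one proximal step, is equivalent in the
worst case to general linear programming under nearly linear time reductions. Deciding whether the
estimator is zero is already P-hard. We also prove an unconditional bound for exact computation.
If the number $m$ of groups is at least three and exceeds the within-group sparsity parameter, then
on an open set of data the estimator has a coordinate that is generically algebraic of degree
$4^{m-1}$, with full symmetric Galois group. Both obstacles disappear when the penalty is changed by
a factor of at most two. The modified penalty has an exact $O(p\log p)$ proximal step in dimension
$p$ and keeps the minimax rate under the normalization and weighted restricted eigenvalue
conditions of Li, Zhang and Yin.
\end{abstract}

\noindent\textit{Key words}: double sparsity, SLOPE, proximal map, linear programming,
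algebraic degree.

\section{Introduction}

A regression vector is double sparse when it has few active groups and few active variables inside
those groups. The standard convex estimator for this structure is the sparse group Lasso
\cite{simon}, whose sample complexity and estimation error were studied in \cite{cai}. Building on
\cite{bellec}, Li, Zhang and Yin \cite{lzy} proved that it attains the minimax rate under a
normalization condition and a restricted eigenvalue condition. They also constructed a sparse group
SLOPE that attains this rate without knowing the number of active groups. Its penalty is the sum of
a sorted $\ell_1$ norm of the coordinates and a sorted $\ell_1$ norm of the group lengths. The first
open problem in \cite[Section 8]{lzy} is to find an effective algorithm for it.

The relatives of this estimator suggest what to hope for. SLOPE \cite{bogdan}, group SLOPE
\cite{brzyski} and the sparse group Lasso \cite{simon} all have proximal maps that can be evaluated
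exactly, by sorting, averaging and square roots, in $O(p\log p)$ operations. Each is therefore
explicit under an orthogonal design, and each can be fitted to a general design by proximal gradient
descent. For the sparse group Lasso, the proximal map of the sum is the composition of the proximal
maps of the two terms. Conditions for such a decomposition are given in \cite{yu}.

No such formula is available for the sum of two sorted norms. Feser and Evangelou \cite{feser}
introduced a penalty of this form, with other weights, to control false discoveries. They fit it by
three operator splitting, which treats the two terms separately, and they later developed screening
rules to lower the cost \cite{feser2}. The nonconvex thresholding method of \cite{zhang} avoids the
penalty altogether. To our knowledge, no lower bound on the cost of sparse group SLOPE has been
proved.

We draw on two lines of work outside statistics. Itai \cite{itai} showed that two-commodity flow is
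as hard as linear programming. Kyng and Zhang \cite{kz} and Ding, Kyng and Zhang \cite{dkz} developed
reductions of this kind that run in nearly linear time and tolerate approximate solutions, and we
adopt their notion of hardness. Bajaj \cite{bajaj} used Galois theory to rule out exact algorithms
for the Fermat--Weber point, and \cite{nps} found exponential algebraic degrees for sums of Euclidean
distances. In those problems the input includes a network or a configuration of points. Here the
groups are disjoint, the weights are prescribed, and the only input is the response vector. The
structure has to be encoded in the ties of the two orderings.

\subsection{Our contributions}
Let there be $m$ groups of size $d$, and let $s_0\le d$ be the within-group sparsity parameter in the
weights of \cite{lzy}.
\begin{itemize}
\item For fixed $d\ge2$, we reduce a linear program with $N$ nonzero $B$-bit coefficients to a single
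proximal step in dimension $O(NB)$, computed to $O(B)$ bits (Theorem \ref{thm:hard}). A converse
reduction shows that this lower bound is tight (Theorem \ref{thm:converse}). In particular, at high
accuracy the orthogonal design is as hard as an arbitrary one.
\item For $d\ge2$ and $m\ge\max(3,s_0+1)$, we prove that no finite algorithm evaluates the proximal
map exactly by arithmetic, comparisons and radicals. This remains true if it may also solve
polynomial equations of any degree below $4^{m-1}$ (Theorem \ref{thm:galois} and
Corollary \ref{cor:exact}).
\item We show that minimax optimality does not force these costs. A norm of the type studied in
\cite{ob} lies within a factor two of the penalty, has an exact $O(p\log p)$ proximal map, and
satisfies the error bound of \cite{lzy} up to a constant, under their design conditions
(Theorem \ref{thm:fix}).
\end{itemize}

\section{Statement of the problem}

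\subsection{Model description}
Let $Y=X\beta^*+\xi$ with $X\in\R^{n\times p}$ and $\xi\sim\mathcal N(0,\sigma^2I_n)$. The $p=md$
coordinates are partitioned into groups $G_1,\dots,G_m$ of size $d$. A vector is $(s,s_0)$-sparse if
it has at most $s$ nonzero groups and at most $ss_0$ nonzero coordinates. The weights of \cite{lzy},
divided by $\sigma$, are
\begin{equation}\label{weights}
\lambda_j=\sqrt{\log\frac{2ed}{s_0}+\frac2{s_0}\log\frac{4em}{j}},\qquad
w_j=\sqrt{s_0}\,\lambda_j,\qquad \mu_i=\lambda_{\min(\lceil i/s_0\rceil,m)},
\end{equation}
for $j\in[m]$ and $i\ge1$. All of them exceed one. Write $J_\mu(\beta)=\sum_i\mu_i|\beta|_{(i)}$,
where $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$ are the ordered absolute values. Equivalently,
$J_\mu(\beta)$ is the largest inner product of $\beta$ with a signed permutation of the weights.
The penalty and its proximal map are
\[
\Omega(\beta)=J_\mu(\beta)+J_w\big(\|\beta_{G_1}\|_2,\dots,\|\beta_{G_m}\|_2\big),\qquad
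\prox(y)=\arg\min_\beta\ \tfrac12\|y-\beta\|_2^2+\Omega(\beta).
\]
Sparse group SLOPE minimizes $\|Y-X\beta\|_n^2+2a\,\Omega(\beta)$ for a tuning constant $a>0$, where
$\|\cdot\|_n=\|\cdot\|_2/\sqrt n$. If $X^\top X=nI_p$, it equals $a\prox(X^\top Y/(na))$. Statements
about $\prox$ are thus statements about the estimator under orthogonal design, for every $a$.

\subsection{Notation and preliminaries}
Let $\Omega^*$ be the dual norm, so that $\prox(y)=0$ exactly when $\Omega^*(y)\le1$. A $B$-bit
number is a multiple of $2^{-B}$ of absolute value at most $2^B$. We compare three problems. Each has
a size $N\ge2$ and a precision $B\ge\log_2N$.
\begin{itemize}
\item {\bf LP.} The input is an integer matrix $A$, with at most $N$ nonzero entries and no zero row
or column, and an integer vector $c$. All entries are bounded by $2^B$ in absolute value. The
instance is \emph{feasible} if $Ax\le c$ for some $x$ with $\|x\|_\infty\le2^B$. Given a feasible
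instance, find an \emph{approximate solution}, meaning a vector $x$ with $Ax\le c+2^{-B}\mathbf1$.
\item {\bf Prox.} Given $y\in\R^p$ with $B$-bit entries and $p\le N$, find a point within Euclidean
distance $2^{-B}$ of $\prox(y)$.
\item {\bf Regression.} Given $X$ and $Y$ with $B$-bit entries, where $n$, $p$ and the number of
nonzero entries of $X$ are at most $N$, find a point at which
$\frac12\|Y-X\beta\|_2^2+\Omega(\beta)$ is within $2^{-B}$ of its minimum.
\end{itemize}
The \emph{exponent} of a problem is the infimum of all $\alpha$ for which it can be solved in
$N^\alpha B^{O(1)}$ bit operations on a random access machine. In statements about these problems,
$d$ and $s_0$ are fixed and implied constants may depend on them.

Section \ref{sec:embed} encodes linear constraints in $\Omega$. Sections \ref{sec:lp} and
\ref{sec:exact} give the lower bounds for high-accuracy and exact computation.
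Section \ref{sec:fix} presents the modified penalty, and Section \ref{sec:disc} concludes. All proofs
are in the appendix.

\section{Linear constraints inside the penalty}\label{sec:embed}

A tie between two coordinates is the equation $\beta_1^2=\beta_2^2$. A tie between two groups of size
two is the equation $\beta_1^2+\beta_2^2=\beta_3^2+\beta_4^2$. In terms of the squares, the first
ordering copies numbers and the second adds them. To use this, we need a point at which the desired
ties occur and no others do.

\begin{definition}
A \emph{balanced system} in variables $(\zeta_k)_{k\in V}$ is a list of constraints of the form
$\zeta_i+\zeta_j\le\zeta_k+\zeta_l$ or $\zeta_i+\zeta_j=\zeta_k+\zeta_l$. We write $\viol(\zeta)\ge0$
for the largest amount by which $\zeta$ violates a constraint. A \emph{labelling} is a vector $\eta$
of distinct positive integers with two properties. First, the two sides of each constraint are equal
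at $\eta$; their value is the \emph{level} of the constraint. Second, the levels differ from one
another and from all labels $\eta_k$.
\end{definition}

\begin{lemma}\label{lem:system}
From an instance of LP one can construct, in time $NB^{O(1)}$, a balanced system with $O(NB)$
variables and constraints, a labelling $\eta$ whose labels and levels are $O(N^2B^2)$, a linear
functional $\ell$ with $\ell(\eta)=0$, and a linear map $L$, with the following properties.
\begin{itemize}
\item[(i)] For every $\zeta$, we have $AL\zeta\le\ell(\zeta)\,c+2^{O(B)}\viol(\zeta)\mathbf1$.
\item[(ii)] If the instance is feasible, there is $\zeta$ with $\viol(\zeta)=0$, $\ell(\zeta)=1$ and
$\|\zeta\|_\infty\le2^{O(B)}$.
\end{itemize}
The functional $\ell$ and each coordinate of $L$ are signed sums of four variables.
\end{lemma}

Given a balanced system with a labelling, we assign coordinates of $\R^p$ to its variables. Each
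constraint receives two groups, one for each side, and the first two coordinates of such a group are
assigned to the two variables on that side. Each variable also receives $s_0+1$ \emph{spare} groups,
whose first coordinates are assigned to it. Let $I_k$ be the set of coordinates assigned to $k$. Add
groups without assigned coordinates until the number of groups is $m=\sum_k|I_k|$. Define
\[
b_a=\sqrt{\eta_k}\quad(a\in I_k),\qquad b_a=0\quad(a\text{ unassigned}).
\]
Choose one coordinate $a(k)\in I_k$ for each $k$, and put $\zeta_k(u)=\sqrt{\eta_k}\,u_{a(k)}$ for
$u\in\R^p$. Thus $\zeta(b)=\eta$.

\begin{lemma}\label{lem:embed}
Let $d\ge2$, let $Q$ bound all labels and levels, and put $\delta=1/(s_0m\lambda_1)$. There is an
explicit $g\in\R^p$ such that $D(u)=\Omega(b+u)-\ip{g}{b+u}$ has the following properties.
\begin{itemize}
\item[(i)] For every $u\in\R^p$, we have $D(u)\ge\dfrac{\delta}{6m\sqrt Q}\,\viol(\zeta(u))$.
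\item[(ii)] Let $\viol(\zeta)=0$, and let $u$ equal $\zeta_k/\sqrt{\eta_k}$ on each $I_k$ and zero
elsewhere. If $\|u\|_2\le1/(4\sqrt Q)$, then $D(u)\le w_1\|u\|_2^2/2$.
\end{itemize}
\end{lemma}

\begin{remark}
After the linear term $g$ is subtracted, $\Omega$ grows linearly from $b$ in directions that violate
the system, and at most quadratically in directions that encode solutions. The response vector can
supply any linear term. Hence it can make $\Omega$ act as a penalty for an arbitrary system of
linear inequalities.
\end{remark}

\section{Main results for high-accuracy computation}\label{sec:lp}

\begin{theorem}\label{thm:hard}
Fix $d\ge2$ and $s_0\in[d]$. From an instance of LP one can compute, in time $NB^{O(1)}$, integers
$m=O(NB)$ and $B'=O(B)$ and vectors $y,y'\in\R^{md}$ with $B'$-bit entries, such that:
\begin{itemize}
\item[(i)] If the instance is feasible, any point within $2^{-B'}$ of $\prox(y)$ can be converted
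into an approximate solution in time $NB^{O(1)}$.
\item[(ii)] If the instance is feasible, then $\prox(y')\ne0$. If it has no approximate solution,
then $\prox(y')=0$.
\end{itemize}
\end{theorem}

The converse combines two known constructions: the polyhedral approximation of the second-order cone
\cite{btn} and the description of the permutahedron by a sorting network \cite{goemans}.

\begin{theorem}\label{thm:converse}
Fix $d\ge1$ and $s_0\in[d]$. An instance of Regression can be solved by $O(B)$ time-limited calls to
an algorithm for LP, on instances of size $NB^{O(1)}$ and precision $O(B)$, together with
$NB^{O(1)}$ further operations.
\end{theorem}

\begin{corollary}\label{cor:equiv}
Fix $d\ge2$ and $s_0\in[d]$. Then LP, Prox and Regression have the same exponent. Moreover, deciding
whether $\prox(y)=0$ for rational $y$ is P-hard under NC reductions.
\end{corollary}

\begin{remark}
The restriction $d\ge2$ marks the exact boundary of the known fast algorithm. For $d=1$ the penalty
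is an ordinary sorted $\ell_1$ norm, and Prox has exponent one \cite{bogdan}. The same exponent for
$d=2$ would give an almost linear time algorithm for all linear programs. The fastest general methods
that we know of, such as \cite{cls}, rely on fast matrix multiplication and take more than quadratic
time. Part (ii) of Theorem \ref{thm:hard} concerns a routine task as well: $\Omega^*(y)$ is the tuning
constant at which the regularization path starts.
\end{remark}

\section{Main results for exact computation}\label{sec:exact}

Corollary \ref{cor:equiv} measures the cost against linear programming. The next bound is
unconditional.

\begin{theorem}\label{thm:galois}
Let $d\ge2$, $s_0\in[d]$ and $m\ge\max(3,s_0+1)$, and put $\Delta=4^{m-1}$. There is a nonempty open
set $\mathcal O\subset\R^p$ with the following property. Let $\Bbbk\subset\C$ be a countable field
containing the weights \eqref{weights}. For almost every $y\in\mathcal O$, the first coordinate of
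$\prox(y)$ has degree $\Delta$ over $\Bbbk(y_1,\dots,y_p)$, and the Galois group of its minimal
polynomial is the symmetric group $\mathfrak S_\Delta$.
\end{theorem}

\begin{corollary}\label{cor:exact}
Under the assumptions of Theorem \ref{thm:galois}, consider an algorithm that has countably many real
constants and makes finitely many steps on each input. A step is an arithmetic operation, a
comparison, the extraction of a radical of any order, or the selection of a root of a polynomial of
degree less than $4^{m-1}$ whose coefficients have already been computed. For almost every
$y\in\mathcal O$, the algorithm does not output $\prox(y)$.
\end{corollary}

Under orthogonal design and Gaussian noise, the failure therefore has positive probability for every
$\beta^*$. The smallest case has three groups of two variables, and the degree is then sixteen.

On $\mathcal O$, the estimator has the same first coordinate $t$ in every group. With $r=m-1$, the
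optimality conditions lead to the curve and the function
\begin{equation}\label{curve}
C_j^2+S_j^2=1,\quad S_j(t+w_jC_j)=z_jC_j\quad(j\in[r]),\qquad
\varphi=mt+\sum_{j=1}^rw_jC_j .
\end{equation}
Here $(C_j,S_j)$ is the direction of the $j$-th group. The parameters $z_j$ and the value of
$\varphi$ are affine functions of $y$.

\begin{lemma}\label{lem:curve}
Let $w_1>\dots>w_r>0$ and $m=r+1$. There is a nonempty open set
$Z\subset\{z\in\R^r:z_1>\dots>z_r>0\}$ such that, for $z\in Z$, the complex curve \eqref{curve} is
irreducible, and $t$ has degree $4^r$ over $\C(\varphi)$ with Galois group $\mathfrak S_{4^r}$.
\end{lemma}

\section{A penalty that avoids the lower bounds}\label{sec:fix}

We now merge the two orderings into one. Let $\Phi(i)=\sum_{k\le i}\mu_k^2$, extended to
$[0,\infty)$ by linear interpolation. This function is increasing and concave. For
$S\subseteq[p]$, put
\[
\pi(S)=|S|+s_0\,\big|\{j:S\cap G_j\ne\emptyset\}\big|,\qquad F(S)=\Phi(\pi(S)),
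\]
and define
\[
\mathcal K=\{z:\|z_S\|_2^2\le F(S)\text{ for all }S\},\qquad
\Omega_\circ(\beta)=\max_{z\in\mathcal K}\ip z\beta .
\]
The passage from $F$ to $\Omega_\circ$ is the $\ell_2$ relaxation of Obozinski and Bach \cite{ob}.
They compute its proximal map, for submodular $F$, by a sequence of submodular minimizations. What is
specific here is the choice of $F$, which matches $\Omega$ and reduces those minimizations to sorting.

\begin{theorem}\label{thm:fix}
For all $m,d\ge1$ and $s_0\in[d]$, the following hold.
\begin{itemize}
\item[(i)] $\frac12\Omega\le\Omega_\circ\le2\Omega$.
\item[(ii)] Given the weights, the proximal map of $\Omega_\circ$ can be evaluated exactly with
$O(p\log p)$ arithmetic operations, comparisons and square roots.
\item[(iii)] Let $\beta^*$ be $(s,s_0)$-sparse, $\Lambda^2=\Phi(ss_0)$ and
$\rho=(4+\sqrt2)\sigma/\sqrt n$. Assume that, for some $\theta>0$,
\begin{equation}\label{re}
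\|Xu\|_n\ge\theta\|u\|_2\quad\text{whenever}\quad\Omega(u)\le14\Lambda\|u\|_2 .
\end{equation}
On the event that
\begin{equation}\label{event}
n^{-1}\xi^\top Xu\le\rho\max\{\Omega(u),\Lambda\|Xu\|_n\}\quad\text{for all }u,
\end{equation}
every minimizer $\hat\beta$ of $\|Y-X\beta\|_n^2+8\rho\,\Omega_\circ(\beta)$ satisfies
$\|\hat\beta-\beta^*\|_2\le14\rho\Lambda\max(1,\theta^{-2})$.
\end{itemize}
\end{theorem}

\begin{remark}
Assumption \eqref{re} is the weighted restricted eigenvalue condition of \cite{lzy} with $c_0=12$,
which their Theorem 4 assumes when $\gamma=5/7$. Their normalization condition requires
$\|X_S\|_{op}\le\sqrt n$ for every set $S$ of $s_0$ coordinates in one group. Under it, their Lemma 2
and Theorems 1 and 2 give \eqref{event} with probability at least $1-e^{-\Lambda^2}/2$. Since
$\Lambda^2\asymp s\log(em/s)+ss_0\log(ed/s_0)$, part (iii) is the minimax rate. The estimator does not
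use $s$.
\end{remark}

\section{Discussion}\label{sec:disc}

For groups of size at least two, the algorithmic question of \cite{lzy} has the following answer.
\begin{itemize}
\item An exact proximal algorithm like that of SLOPE does not exist once $m\ge\max(3,s_0+1)$.
\item At high accuracy and for fixed $d$, the worst-case cost is that of linear programming.
\item The statistical guarantee can be had with a nearby penalty whose proximal step costs as little
as sorting.
\end{itemize}
Our lower bounds do not say that splitting methods are slow on typical data, or at the accuracy of
the statistical error. The average cost of the proximal step under Gaussian noise remains open. So
does the high-accuracy cost when the group weights are constant, since Lemma \ref{lem:embed} uses
both orderings.

\appendix
\section*{Technical Proofs}
\section{Proofs for high-accuracy computation}

\subsection{Proof of Lemma \ref{lem:system}}
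{\bf Step 1: a balanced system.} This step is the usual binary expansion, as in \cite{itai,dkz}.
Compute each entry of $c-Ax$ from the inputs $0,1,x_1,x_2,\dots$ by additions and subtractions,
forming integer multiples by doubling and adding. This takes $O(NB)$ operations. Introduce variables
$z_1,\dots,z_r$, where $z_1$ stands for $0$, $z_2$ for $1$, $z_{2+i}$ for $x_i$, and the others for
the results of the operations. An addition becomes $z_k+z_1=z_i+z_j$ and a subtraction becomes
$z_k+z_j=z_i+z_1$. Write each equation as two inequalities. For each output $z_k$, add
$z_1+z_1\le z_k+z_1$. Let $E$ be the number of inequalities, and put
\[
\ell=z_2-z_1,\qquad L=(z_{2+i}-z_1)_i .
\]
Running the computation on a feasible $x$ gives a solution with $\ell=1$ and entries at most
$(N+1)2^{2B}$ in absolute value. Conversely, suppose that all violations are at most $\varepsilon$.
Then the numbers $z_k-z_1$ follow the computation on the inputs $0,\ell,L$, with error at most
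$\varepsilon$ in each operation. By induction, a multiple by an integer $a\ge1$ has error at most
$(a-1)\varepsilon$. Each output thus has error at most $(N+1)2^B\varepsilon$. This proves (i) and (ii)
for the system in $z$.

{\bf Step 2: the labelling.} We use a set of integers, called positions. Variable $z_i$ has position
$i$. Inequality $e\in[E]$ has four positions $a_h=r(4e+h)$, $h=0,1,2,3$. Positions $a_0,a_3$ represent
the two terms on its left side, and $a_1,a_2$ those on its right side. All positions are distinct and
at most $M=r(4E+3)$. Each position $a$ carries two variables $\zeta_a^+$ and $\zeta_a^-$, with labels
$3M+a$ and $5M+a$. The constraints and their levels are
\begin{align*}
\zeta^+_{a_0}+\zeta^+_{a_3}&\le\zeta^+_{a_1}+\zeta^+_{a_2}, &&\text{level }6M+r(8e+3),\\
\zeta^+_a+\zeta^-_i&=\zeta^+_i+\zeta^-_a, &&\text{level }8M+a+i,\\
\zeta^-_{a_0}+\zeta^-_{a_3}&=\zeta^-_{a_1}+\zeta^-_{a_2}, &&\text{level }10M+r(8e+3).
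\end{align*}
The first and third are imposed for every $e$. The second is imposed whenever position $a$ represents
an occurrence of $z_i$.

The labels are distinct and at most $6M$. The three kinds of level lie in $(6M,8M)$, $(8M,10M)$ and
$(10M,12M)$. Levels of the same kind are distinct; for the second kind, $a+i$ determines $a$ because
$r$ divides $a$ and $1\le i\le r$. So we have a labelling.

A solution $z$ lifts to a solution $\zeta$: let $\zeta^+$ copy $z$ and let $\zeta^-=0$. Conversely,
given $\zeta$, put $z_i=\zeta_i^+-\zeta_i^-$. Each inequality for $z$ is a signed sum of six of the
constraints above, so $\viol(z)\le6\viol(\zeta)$. Hence (i) and (ii) carry over. At $\zeta=\eta$ all
$z_i$ equal $-2M$, so $\ell(\eta)=0$. \qed

\subsection{Proof of Lemma \ref{lem:embed}}
For $j<m$,
\[
\lambda_j-\lambda_{j+1}=\frac{2\log(1+1/j)}{s_0(\lambda_j+\lambda_{j+1})}\ge\delta .
\]
So consecutive group weights differ by at least $\delta$. When the coordinates of $b$ are sorted,
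$I_k$ occupies at least $s_0+1$ consecutive ranks in $[m]$. The first and last of the corresponding
weights $\mu_i$ therefore also differ by at least $\delta$. Let $\bar\mu_k$ be the mean of these
weights.

The squared length $\|b_G\|_2^2$ is a level if $G$ is a side of a constraint, and a label if $G$ is
spare. So the nonzero groups of $b$ fall into the following classes of equal length: the two sides of
a constraint, and the spare groups of a variable. Each class occupies consecutive ranks. For an
inequality, let $\omega_G$ be the larger of the two group weights if $G$ is the right side, and the
smaller if $G$ is the left side. In every other class, let $\omega_G$ be the mean of the group weights
of the class. Define
\[
g_a=\bar\mu_k+\omega_G\,\frac{b_a}{\|b_G\|_2}\quad(a\in I_k\cap G),\qquad
g_a=0\quad(a\text{ unassigned}).
\]
For a nonzero group put $t_G=\ip{b_G}{u_G}/\|b_G\|_2$. Then $D=D_1+D_2$, where
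\begin{align*}
D_1&=J_\mu(b+u)-\sum_k\bar\mu_k\sum_{a\in I_k}(b_a+u_a),\\
D_2&=J_w\big((\|b_G+u_G\|_2)_G\big)-\sum_{G:\,b_G\ne0}\omega_G(\|b_G\|_2+t_G).
\end{align*}
Since $\|b_G\|_2\ge1$ for nonzero groups,
\begin{equation}\label{lin}
\|b_G\|_2+t_G\le\|b_G+u_G\|_2\le\|b_G\|_2+t_G+\tfrac12\|u_G\|_2^2 .
\end{equation}

(i) Any assignment of weights to coordinates gives a lower bound for $J_\mu$. Give $I_k$ the weights
of its ranks, arranged in the same order as the entries of $u$ on $I_k$. For nonincreasing sequences
$\alpha$ and $v$ of length $h$, Chebyshev's identity gives
\[
\sum_i(\alpha_i-\bar\alpha)v_i=\frac1h\sum_{i<j}(\alpha_i-\alpha_j)(v_i-v_j)
\ge\frac{(\alpha_1-\alpha_h)(v_1-v_h)}{h}.
\]
Consequently $D_1\ge(\delta/m)|u_a-u_{a'}|$ whenever $a$ and $a'$ lie in the same $I_k$.

Similarly, give each class of groups its own weights, arranged in the order of the $t_G$, and use the
left inequality of \eqref{lin}. Every class contributes a nonnegative amount to the resulting lower
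bound for $D_2$. A constraint with left side $G$ and right side $H$ contributes at least
$\delta(t_G-t_H)_+$ if it is an inequality, and at least $\delta|t_G-t_H|/2$ if it is an equation.
So the numbers $\ip{b_G}{u_G}$ and $\ip{b_H}{u_H}$ violate the constraint by at most
$2\sqrt Q\,D/\delta$. Replacing one of the four coordinates involved by its representative $a(k)$
changes the violation by at most $m\sqrt Q\,D/\delta$. Thus $\viol(\zeta(u))\le6m\sqrt Q\,D/\delta$.

(ii) Distinct square roots of integers in $[0,Q]$ differ by at least $1/(2\sqrt Q)$, while $|u_a|$ and
$|t_G|$ are at most $1/(4\sqrt Q)$. So the order between different sets $I_k$ is preserved in $b+u$.
As $u$ is constant on each $I_k$ and vanishes elsewhere, $D_1=0$.

The order between different classes is likewise preserved in the vector with entries
$\|b_G\|_2+t_G$, completed by zeros. Within a class the $t_G$ are equal, except for an inequality,
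where the side with the larger $\omega_G$ has the larger or equal $t_G$. Hence $J_w$ of this vector is
$\sum_G\omega_G(\|b_G\|_2+t_G)$. The norm $J_w$ is monotone and at most $w_1\|\cdot\|_1$. The right
inequality of \eqref{lin} now gives $D_2\le w_1\|u\|_2^2/2$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
Apply Lemmas \ref{lem:system} and \ref{lem:embed}, which give $m=O(NB)$. Define $v\in\R^p$ by
$\ip vu=\ell(\zeta(u))$, and write $\tilde Lu=L\zeta(u)$. Then $\ip vb=0$. The numbers $m$, $Q$,
$1/\delta$ and $w_1$ are all at most $2^{O(B)}$. So there is a power of two $R=2^{O(B)}$, determined by
$B$, $d$ and $s_0$, with two properties. First,
\begin{equation}\label{sound}
A\tilde Lu\le\ip vu\,c+R\,D(u)\mathbf1\quad\text{for all }u.
\end{equation}
Second, if the instance is feasible, there is $u^\circ$ with $\ip v{u^\circ}=1$,
$\|u^\circ\|_2^2\le R$ and $D(hu^\circ)\le Rh^2/2$ for $0\le h\le1/R$.

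Put $\tau=2^{-B-1}/R$. Since $D\ge0$, inequality \eqref{sound} gives
\begin{equation}\label{decode}
D(u)<\tau\ip vu\quad\Longrightarrow\quad
A\,\frac{\tilde Lu}{\ip vu}\le c+2^{-B-1}\mathbf1 .
\end{equation}
For a feasible instance, the point $u^1=\tau u^\circ/(2R)$ satisfies
\begin{equation}\label{descent}
\tfrac12\|u^1\|_2^2+D(u^1)-\tau\ip v{u^1}\le-\frac{\tau^2}{4R}.
\end{equation}

(i) Let $y^\circ=b+g+\tau v$ and $\hat u=\prox(y^\circ)-b$. Expanding the square shows that $\hat u$
minimizes $\frac12\|u\|_2^2+D(u)-\tau\ip vu$. So \eqref{descent} holds with $\hat u$ in place of
$u^1$. It follows that $\hat u$ satisfies the hypothesis of \eqref{decode}, and that
\[
\ip v{\hat u}\ge\tau/(4R),\qquad\|\hat u\|_2\le2\tau\|v\|_2 .
\]
The denominator in \eqref{decode} is thus at least $2^{-O(B)}$, and $A$, $\tilde L$, $v$ and $\hat u$
have norms at most $2^{O(B)}$. Sufficiently small errors of size $2^{-O(B)}$ in $\hat u$, $v$ and
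$\tilde L$ therefore change the left side of the conclusion by at most $2^{-B-1}$. Let $y$ be
$y^\circ$ rounded to $B'$ bits, where $B'$ is a large constant multiple of $B$. Since $\prox$ is
$1$-Lipschitz, a point within $2^{-B'}$ of $\prox(y)$ determines $\hat u$ accurately enough. The
quotient in \eqref{decode} is then an approximate solution.

(ii) Since $\ip vb=0$,
\[
\Omega(b+u)-\ip{g+\tau v}{b+u}=D(u)-\tau\ip vu .
\]
If there is no approximate solution, the right side is nonnegative for all $u$ by \eqref{decode}.
Hence $\Omega^*(g+\tau v)\le1$. If the instance is feasible, then \eqref{descent} and
$\Omega(b+u^1)\le2^{O(B)}$ give $\Omega^*(g+\tau v)\ge1+4\varepsilon$, for some
$\varepsilon=2^{-O(B)}<1/2$ determined by $B$, $d$ and $s_0$. Let $y'$ approximate
$(g+\tau v)/(1+2\varepsilon)$ within $\varepsilon$ in each coordinate. As
$\Omega^*\le\|\cdot\|_\infty$, we obtain $\Omega^*(y')\le1$ in the first case and $\Omega^*(y')>1$ in
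the second.

The construction and the conversion use sorting and $O(m)$ arithmetic operations, square roots and
logarithms, each to $O(B)$ bits. They take time $NB^{O(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}
Let $f$ be the objective, and write $\beta_{jk}$ for coordinate $k$ of group $j$. We have
$f(\beta)\le T$ exactly when there are $q$, $a$ and $r$, with $r_{j0}=0$, such that
\begin{gather*}
\|(2(Y-X\beta)_i,\,q_i-1)\|_2\le q_i+1,\qquad a\ge\pm\beta,\qquad
\|(r_{j,k-1},\beta_{jk})\|_2\le r_{jk},\\
\tfrac12\textstyle\sum_iq_i+J_\mu(a)+J_w(r_{1d},\dots,r_{md})\le T .
\end{gather*}
A minimizer has $\|\beta\|_1\le f(0)$. We may therefore confine all variables, including those
introduced below, to $[-U,U]$ for an integer $U=2^{O(B)}$. We now replace the nonlinear terms by linear
constraints, and track the effect of violating each of them by at most $\varepsilon\le1$.

{\bf Planar norms} \cite{btn}. Let $\theta_l=\pi/2^{l+1}$. Replace $\|(x,x')\|_2\le h$ by
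$\alpha_0\ge\pm x$, $\alpha_0'\ge\pm x'$,
\[
\alpha_l=\alpha_{l-1}\cos\theta_l+\alpha'_{l-1}\sin\theta_l,\qquad
\alpha'_l\ge\pm(\alpha'_{l-1}\cos\theta_l-\alpha_{l-1}\sin\theta_l)\qquad(l\in[K]),
\]
together with $\pm\alpha_K\le h$ and $\alpha'_K\le h\tan\theta_K$. If the original constraint holds,
start from $(|x|,|x'|)$ and take each $\alpha_l'$ as small as possible. The vector
$(\alpha_l,\alpha_l')$ keeps its length and has argument in $[0,\theta_l]$, so the new constraints
hold. Conversely, the length of $(\alpha_l,\alpha_l')$ falls by at most $2\varepsilon$ at each step.
Hence $\|(x,x')\|_2\le h+O(2^{-K}U+K\varepsilon)$.

{\bf Sorted norms} \cite{goemans}. Take Batcher's sorting network \cite{batcher}, which has
$O(p\log^2p)$ comparators, with input $a$. For a comparator with inputs $x,x'$ and outputs $o,o'$,
impose $o+o'=x+x'$, $o\ge x$ and $o\ge x'$. Replace $J_\mu(a)$ by the inner product of the weights with
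the output of the network. True sorting satisfies these constraints and gives $J_\mu(a)$.
Conversely, sort any permutation of the weights by the same network, alongside the variables. If a
comparator receives the weights $\nu\ge\nu'$ in either order, then
\[
\nu o+\nu'o'\ge(\nu-\nu')\max(x,x')+\nu'(x+x')-\nu\varepsilon .
\]
So the inner product of weights and variables falls by at most $\mu_1\varepsilon$ at each comparator.
The final inner product is therefore at least $J_\mu(\beta)-2^{O(B)}\varepsilon$. Treat $J_w$ in the
same way.

For suitable $K=O(B)$ and $\varepsilon=2^{-O(B)}$, we obtain a linear system with $NB^{O(1)}$ nonzero
coefficients. It is solvable if $T\ge\min f$, and every point that violates it by at most
$\varepsilon$ has $f(\beta)\le T+2^{-B-1}$. Round its coefficients to $O(B)$ bits, so that each
constraint changes by at most $\varepsilon/4$ when the variables lie in $[-U-1,U+1]$. Relax each
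constraint by $\varepsilon/4$ and clear denominators. This gives an instance of LP of precision
$O(B)$. It is feasible if $T\ge\min f$, and its approximate solutions satisfy
$f(\beta)\le T+2^{-B-1}$.

Finally, bisect over $T\in[0,f(0)]$. Accept $T$ if the algorithm for LP returns an approximate solution
within its time bound, which can be checked. Every $T\ge\min f$ is accepted. After $O(B)$ calls we
hold an accepted $T\le\min f+2^{-B-1}$, and its solution is the required point. \qed

\subsection{Proof of Corollary \ref{cor:equiv}}
Theorem \ref{thm:hard} reduces LP to Prox, and Theorem \ref{thm:converse} reduces Regression to LP.
Prox reduces to Regression with $X=I_p$, since then
$\|\beta-\prox(y)\|_2^2\le2(f(\beta)-\min f)$. So the exponents agree.

For the second claim we use the standard proof that linear programming is P-hard, a result of
\cite{dlr}. Given a circuit with $T$ NAND gates and fixed inputs, give each wire a variable in
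$[0,1]$ and fix the input variables. For a gate with inputs $x,x'$ and output $o$, impose $o\ge1-x$,
$o\ge1-x'$ and $o\le2-x-x'$. Require the output of the circuit to be at least one. The instance is
feasible if the circuit accepts. By induction over the gates, an approximate solution is within
$2^{T+1-B}$ of the true values of the wires. For $B\ge T+3$ it therefore exists only if the circuit
accepts. Now apply Theorem \ref{thm:hard}(ii). Its construction consists of indexing, sorting, sums,
and approximations of elementary functions to polynomially many bits, all of which are in NC
\cite{reif}. \qed

\section{Proofs for exact computation}

\subsection{Proof of Lemma \ref{lem:curve}}
We use two standard facts about a nonconstant meromorphic function on a compact connected Riemann
surface \cite{forster}. Its total ramification depends only on its degree and the genus, by the
Riemann--Hurwitz formula. Its monodromy group is the Galois group of the normal closure of the
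corresponding extension of function fields. Throughout, $z_j=\kappa_j^3$ with $\kappa_j$ small.

{\bf Step 1: the curve.} Let $0<z_j<w_j$, and let $E_j$ be the projective closure of the conic
$C^2+S^2=1$, with the function $t=z_jC/S-w_jC$. This function has four simple poles, namely
$(\pm1,0)$ and the two points at infinity, so it has degree four. With $(C,S)=(\cos\vartheta,
\sin\vartheta)$ we have $dt/d\vartheta=(w_jS^3-z_j)/S^2$. There are six simple ramification points,
and at each of them $t=-w_jC^3$. For small $z_j$ these values are close to $\pm w_j$. The branch loci
of $E_1,\dots,E_r$ are therefore disjoint.

Let $\mathcal C$ be the fibre product of the $E_j$ over the $t$-line. Its part over finite $t$ is the
curve \eqref{curve}. It is smooth, because at most one factor ramifies over any point. A simple loop
around a branch point of $E_j$ acts trivially on the other factors, and such loops generate a
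transitive group on the sheets of $E_j$. So $\mathcal C$ is connected. On $\mathcal C$, the function
$t$ has degree $4^r$ and total ramification $6r4^{r-1}$.

The function $\varphi$ is finite wherever $t$ is. At each of the $4^r$ simple poles of $t$, the ratio
$w_jC_j/t$ tends to $0$ or $-1$. Hence $\varphi/t$ tends to $m-k\ge1$, and every $k\in\{0,\dots,r\}$
occurs. Thus $\varphi$ also has degree $4^r$, and so it also has total ramification $6r4^{r-1}$.

{\bf Step 2: the critical points of $\varphi$.} Fix $j\in[r]$ and $\epsilon\in\{\pm1\}$, and put
$t_0=-\epsilon w_j$. For $i\ne j$ and $(t,z_i)=(t_0,0)$, the two quadratic equations for $(C_i,S_i)$
have the solutions
\[
(\pm1,0),\qquad\Big(-t_0/w_i,\ \pm\sqrt{1-t_0^2/w_i^2}\Big).
\]
These four solutions are distinct because $w_i\ne w_j$, so they are simple by B\'ezout's theorem.
They extend to four holomorphic branches in $(t,z_i)$. Choose one branch for each $i\ne j$, and put
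\[
H(t,z)=mt+\sum_{i\ne j}w_iC_i(t,z_i),\qquad h=\partial_tH(t_0,0).
\]
At $z_i=0$, the function $w_iC_i$ is constant on the first two branches and equals $-t$ on the other
two. So $h$ is an integer and $h\ge m-(r-1)=2$.

Set $S_j=\kappa_j\alpha$ and $C_j=\epsilon\sqrt{1-\kappa_j^2\alpha^2}$, with $\alpha$ in a fixed large
annulus around the origin. Then
\[
t=C_j\Big(\frac{\kappa_j^2}{\alpha}-w_j\Big)
=t_0+\epsilon\kappa_j^2\Big(\frac1\alpha+\frac{w_j\alpha^2}2\Big)+O(\kappa_j^4),
\]
and $\alpha$ is a local coordinate on $\mathcal C$ when the $\kappa_i$ are small and nonzero.
Substitution gives
\[
\varphi=H(t_0,z)+\epsilon w_j+\epsilon\kappa_j^2\,\Gamma(\alpha,\kappa),\qquad
\Gamma(\alpha,0)=\frac h\alpha+\frac{(h-1)w_j\alpha^2}{2},
\]
where $\Gamma$ is holomorphic for complex $\kappa$ near $0$. The function $\Gamma(\cdot,0)$ has three
critical points $\alpha_*$, the cube roots of $h/((h-1)w_j)$. At each, its second derivative is
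$3(h-1)w_j\ne0$ and its value is $3h/(2\alpha_*)$. By the implicit function theorem, each $\alpha_*$
continues to a critical point of $\varphi$. The critical value is a holomorphic germ in $\kappa$ of
the form
\begin{equation}\label{germ}
H(t_0,z)+\epsilon w_j+\kappa_j^2\Big(\frac{3\epsilon h}{2\alpha_*}+O(\|\kappa\|)\Big).
\end{equation}
The choices of $j$, $\epsilon$, the branches and $\alpha_*$ number $6r4^{r-1}$.

{\bf Step 3: the critical values are distinct.} We recover the choices from the germ \eqref{germ}.
Since $H(t_0,z)$ depends only on the cubes $\kappa_i^3$, the quadratic part of the germ is
$3\epsilon h\kappa_j^2/(2\alpha_*)$. This determines $j$. The phase of the coefficient is one of the
six sixth roots of unity, and it determines $\epsilon$ and the phase of $\alpha_*$.

Setting $\kappa_j=0$ then determines each function $C_i(t_0,\cdot)$ up to an additive constant. On the
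first two branches,
\[
C_i(t_0,z_i)=\pm\Big(1-\frac{z_i^2}{2(t_0\pm w_i)^2}\Big)+O(z_i^3),
\]
so the first derivative at $0$ vanishes and the second derivatives have opposite signs. On the other
two branches $t_0+w_iC_i=z_iC_i/S_i$, so the first derivative at $0$ is $C_i/(w_iS_i)$. It is nonzero,
and it takes opposite values on the two branches. Hence the branches are determined too.

The germs are thus pairwise distinct. A nonzero holomorphic germ cannot vanish on an open set of real
points. So their values are pairwise distinct on a nonempty open set of small
$\kappa_1>\dots>\kappa_r>0$. Let $Z$ be the corresponding set of $z$.

{\bf Step 4: the group.} For $z\in Z$ we have found $6r4^{r-1}$ critical points of $\varphi$ with
distinct values. By Step 1 they are all simple and there are no others. The monodromy group of
$\varphi$ is therefore generated by transpositions. It is transitive, so it is $\mathfrak S_{4^r}$.
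Point stabilizers in this group are maximal subgroups. Hence no field lies strictly between
$\C(\varphi)$ and the function field of $\mathcal C$. Finally $t\notin\C(\varphi)$, because
$\varphi/t$ is not constant on the poles of $\varphi$. So $t$ generates the function field over
$\C(\varphi)$. \qed

\subsection{Proof of Theorem \ref{thm:galois}}
Let $r=m-1$, and take $Z$ from Lemma \ref{lem:curve}. For $z\in Z$ and $t>0$, let $b_j>0$ be the unique
solution of
\[
b_j+\frac{w_jb_j}{\sqrt{t^2+b_j^2}}=z_j\qquad(j\in[r]).
\]
Put $b_m=0$ and $(C_j,S_j)=(t,b_j)/\sqrt{t^2+b_j^2}$ for $j\in[m]$. The equations \eqref{curve} hold.
As $t$ increases, $b_j$ increases to $z_j$, so $S_j=(z_j-b_j)/w_j$ decreases and $C_j$ increases.
Thus $\varphi$ is strictly increasing in $t$, and it is continuous in $(t,z)$.

Let $\beta(t,z)$ have $j$-th group $(t,b_j,0,\dots,0)$, and let $h(t,z)$ have $j$-th group
$w_j(C_j,S_j,0,\dots,0)$. Fix $z^0\in Z$, and take $t^0$ so large that $t^0>b_1>\dots>b_r>0$. Near
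$(t^0,z^0)$ the group lengths of $\beta(t,z)$ are strictly decreasing. So $h(t,z)$ is a subgradient of
the group term of $\Omega$ at $\beta(t,z)$.

Let $\bar\mu$ be the mean of $\mu_1,\dots,\mu_m$. These weights are not all equal, since $m>s_0$. The
convex hull of their permutations therefore contains a neighbourhood of $\bar\mu\mathbf1$ in the
hyperplane of vectors with sum $m\bar\mu$. Consequently, a vector $g$ is a subgradient of $J_\mu$ at
$\beta(t,z)$ if it has the following three properties:
\begin{itemize}
\item the first coordinates $g_{j1}$ of the groups are close to $\bar\mu$ and sum to $m\bar\mu$;
\item $g_{j2}=\mu_{m+j}$ for $j\in[r]$;
\item all other coordinates are less than $\mu_p$ in absolute value.
\end{itemize}
Let $g^0$ be the vector of this kind with all $g^0_{j1}=\bar\mu$ and with zeros in the places of the
third item. Put $y^0=\beta(t^0,z^0)+h(t^0,z^0)+g^0$. For $y$ in a small neighbourhood $\mathcal O$ of
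$y^0$, define $z\in Z$ and $t$ by
\[
z_j=y_{j2}-\mu_{m+j},\qquad \varphi=\phi(y):=\sum_{j=1}^my_{j1}-m\bar\mu-w_m .
\]
They depend continuously on $y$, and $g=y-\beta(t,z)-h(t,z)$ has the three properties. Hence
$\prox(y)=\beta(t,z)$, whose first coordinate is $t$.

Since $\Bbbk$ is countable, the coordinates of almost every $y\in\mathcal O$ are algebraically
independent over $\Bbbk$. For such a $y$, let $\Bbbk'$ be generated over $\Bbbk$ by all coordinates
except $y_{11}$. Then $z_j\in\Bbbk'$, the number $\phi(y)$ is transcendental over $\Bbbk'$, and
$\Bbbk(y_1,\dots,y_p)=\Bbbk'(\phi(y))$. Let $P(t,\varphi)=0$ be the irreducible relation between $t$
and $\varphi$ on the curve \eqref{curve}. That curve is defined over $\Bbbk'$, so by elimination we may
take $P$ with coefficients in $\Bbbk'$. By Lemma \ref{lem:curve}, $P$ has degree $\Delta$ in $t$ and
Galois group $\mathfrak S_\Delta$ over $\C(\varphi)$. Its Galois group over the smaller field
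$\Bbbk'(\varphi)\cong\Bbbk'(\phi(y))$ contains this group, and so equals it. \qed

\subsection{Proof of Corollary \ref{cor:exact}}
Let $\Bbbk$ be the algebraic closure of the field generated by the weights and the constants of the
algorithm. Take $y$ as in Theorem \ref{thm:galois}, and let $P$ be the minimal polynomial given there.
All numbers computed on input $y$ lie in a finite tower
$\Bbbk(y_1,\dots,y_p)=K_0\subseteq K_1\subseteq\cdots$, where $K_{i+1}$ is the splitting field over
$K_i$ of a binomial or of a polynomial of degree less than $\Delta$. The group of $K_{i+1}/K_i$ is
cyclic or has order at most $(\Delta-1)!$.

Suppose that the Galois group of $P$ over $K_i$ contains the alternating group $\mathfrak A_\Delta$.
The group over $K_{i+1}$ is a normal subgroup of it. As $\Delta\ge16$, this subgroup either contains
$\mathfrak A_\Delta$ or is trivial. If it were trivial, a nonabelian group of order at least
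$\Delta!/2$ would be a quotient of the group of $K_{i+1}/K_i$, which is impossible. By induction, $P$
is irreducible over every $K_i$. The first coordinate of $\prox(y)$ is therefore never computed. \qed

\section{Proof for the modified penalty}
\subsection{Proof of Theorem \ref{thm:fix}}
(i) Write $\Omega(u)=\ip gu+\ip hu$, where $g$ is a signed permutation of $(\mu_i)_{i\le p}$ and the
group lengths of $h$ are a permutation of $w$. If $S$ meets $l$ groups, then $\|g_S\|_2^2\le\Phi(|S|)$
and $\|h_S\|_2^2\le\Phi(s_0l)$. So $g,h\in\mathcal K$, and $\Omega\le2\Omega_\circ$.

For $k\le i$ we have $\mu_k^2-\mu_i^2\le(2/s_0)\log(2i/k)$. The mean of the right side over $k\le i$ is
at most $(2/s_0)\log(2e)\le\mu_i^2$. Hence $\Phi(i)\le2i\mu_i^2$. Also, $\Phi(x)/x$ is nonincreasing.

Let $z\in\mathcal K$. As in the proof of \cite[Theorem 1]{lzy}, write $z=h+g$, where $h$ keeps the
$s_0$ largest entries of each group in absolute value. Apply the constraint of $\mathcal K$ to the
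support of the $j$ longest groups of $h$. The $j$-th longest has squared length at most
$\Phi(2s_0j)/j\le4w_j^2$. Next, suppose that $|g|_{(i)}>0$ and that the $i$ largest entries of $g$ lie
in $l$ groups. These groups contain $i+ls_0$ entries of $z$ of absolute value at least $|g|_{(i)}$, so
\[
|g|_{(i)}^2\le\frac{\Phi(i+2ls_0)}{i+ls_0}\le\frac{2\Phi(i)}{i}\le4\mu_i^2 .
\]
By the rearrangement inequality, $\ip zu\le2\Omega(u)$.

(ii) The proximal map sends $y$ to $y-z$, where $z$ is the projection of $y$ onto $\mathcal K$. Zero
coordinates of $y$ can be discarded. For a vector $q$, write $q(S)=\sum_{a\in S}q_a$. The algorithm has
three steps.
\begin{enumerate}
\item In each group, find a nonempty set $H$ maximizing $\|y_H\|_2^2/(|H|+s_0)$, by sorting. Make $H$
one block, and make each other coordinate of the group a block by itself. Put
$c_a=(|H|+s_0)y_a^2/\|y_H\|_2^2$ for $a\in H$, and $c_a=1$ for the other coordinates.
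\item Order the blocks $B_1,B_2,\dots$ by decreasing $\|y_B\|_2^2/c(B)$, placing the sets $H$ first in
case of ties. Let $S_l=B_1\cup\dots\cup B_l$ and $S_0=\emptyset$.
\item Compute the greatest convex minorant of the points $(\|y_{S_l}\|_2^2,F(S_l))$, and let
$\gamma_l>0$ be its slope on the $l$-th interval. Output $(1-\sqrt{\gamma_l})_+\,y$ on $B_l$.
\end{enumerate}
The cost is $O(p\log p)$. We verify that the vector $z$ equal to $\min(1,\sqrt{\gamma_l})\,y$ on $B_l$
is the projection.

The maximality of $H$ gives $c(S)\le\pi(S)$ for all $S$. It also shows that $H$ precedes the other
blocks of its group, so $c(S_l)=\pi(S_l)$. Put $q_a=\gamma_ly_a^2$ on $B_l$. Then $q(S_l)\le F(S_l)$,
with equality if $\gamma_l<\gamma_{l+1}$ or if $l$ is the last index.

The ratio $q_a/c_a$ is constant on each block, and it does not increase from $B_l$ to $B_{l+1}$. This
is clear if $\gamma_l=\gamma_{l+1}$. Otherwise $q(S_l)=F(S_l)$, and the concavity of $\Phi$ gives
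\[
\frac{q(B_l)}{c(B_l)}\ge\frac{F(S_l)-F(S_{l-1})}{c(B_l)}
\ge\frac{F(S_{l+1})-F(S_l)}{c(B_{l+1})}\ge\frac{q(B_{l+1})}{c(B_{l+1})}.
\]
Hence $q(S)\le\Psi(c(S))$ for every $S$, where $\Psi$ is the linear interpolant of the points
$(c(S_l),q(S_l))$. By concavity $\Psi\le\Phi$. So $q(S)\le F(S)$, and $z\in\mathcal K$.

Let $\nu_l=(\gamma_l^{-1/2}-1)_+$, with $\nu_l=0$ after the last block, and regard $z_{S_l}$ as a vector
of $\R^p$. Then $y-z=\sum_l(\nu_l-\nu_{l+1})z_{S_l}$. The coefficients are nonnegative, and they are
positive only when $\|z_{S_l}\|_2^2=F(S_l)$. These are the optimality conditions for the projection.

(iii) The function $\pi$ is nondecreasing and submodular, and $\Phi$ is increasing and concave. So $F$
is nondecreasing and submodular, and $\mathcal P=\{q\ge0:q(S)\le F(S)\text{ for all }S\}$ is a
polymatroid. By \cite{edmonds}, for any $a\ge0$, all maximal elements of $\{q\in\mathcal P:q\le a\}$
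have the same coordinate sum.

Let $S$ be the support of $\beta^*$, so that $F(S)\le\Phi(2ss_0)\le2\Lambda^2$. Let
$u=\hat\beta-\beta^*$. Take $z\in\mathcal K$ attaining $\Omega_\circ(u)$, and $z^*\in\mathcal K$
supported on $S$ and attaining $\Omega_\circ(\beta^*)$. With squares taken coordinatewise, put
$a=\max(z^2,(z^*)^2)$, and let $q\in\mathcal P$ be maximal subject to $(z^*)^2\le q\le a$. Its
coordinate sum is at least $\|z\|_2^2$. Therefore
\[
\sum_{i\notin S}(|z_i|-\sqrt{q_i})^2\le\sum_i(a_i-q_i)\le\|z^*\|_2^2\le F(S).
\]
Let $z'$ equal $z^*$ on $S$, and $\operatorname{sign}(z_i)\sqrt{q_i}$ for $i\notin S$. Then
$z'\in\mathcal K$. Since $\|(z-z')_S\|_2^2\le4F(S)$, we have $\|z-z'\|_2^2\le10\Lambda^2$. It follows
that
\[
\Omega_\circ(\hat\beta)\ge\ip{z'}{\beta^*+u}
\ge\Omega_\circ(\beta^*)+\Omega_\circ(u)-\sqrt{10}\,\Lambda\|u\|_2 .
\]

The rest follows the scheme of \cite{bellec,lzy}. The first-order condition for $\hat\beta$ gives
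\[
\|Xu\|_n^2\le n^{-1}\xi^\top Xu+4\rho\{\Omega_\circ(\beta^*)-\Omega_\circ(\hat\beta)\}.
\]
Using \eqref{event}, part (i) and $4\sqrt{10}<13$, we obtain
\[
\|Xu\|_n^2+\rho\,\Omega(u)\le13\rho\Lambda\|u\|_2+\rho\Lambda\|Xu\|_n .
\]
If $\|Xu\|_n\le\|u\|_2$, then $\Omega(u)\le14\Lambda\|u\|_2$, and \eqref{re} yields
$\theta^2\|u\|_2\le14\rho\Lambda$. Otherwise $\|u\|_2<\|Xu\|_n\le14\rho\Lambda$. \qed

\end{document}
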